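# An Exact Law for the Convergence Curves of Proximal and Gradient Methods in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study how slowly one fixed problem can make an arbitrary method converge. We work in an infinite-dimensional separable Hilbert space with three classes of solvable problems: maximal monotone inclusions and convex minimization problems, both accessed through resolvents with prescribed regularization parameters, and smooth convex minimization problems, accessed through gradients. The error is the squared residual in the first class and the objective gap in the other two. For every sequence of positive error levels, we find the exact threshold for the initial distance beyond which each method has a problem that keeps its error above these levels at all iterations. For randomized methods, this happens with probability arbitrarily close to one. Dually, a scalar recursion decides which weighted sums of errors a method can bound by the squared initial distance. As a consequence, for constant parameters, nonincreasing levels $\varepsilon_k$ can be forced on every method if and only if $\sum_k k\varepsilon_k<+\infty$.

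**Keywords** Monotone operator · Convex minimization · Proximal point algorithm · Rate of convergence · Oracle complexity

## 1 Introduction

This paper is concerned with the speed at which a zero of a maximal monotone operator, or a minimizer of a convex function, can be approached in an infinite-dimensional Hilbert space. By the error we mean the squared distance from the origin to the operator's value in the first case, and the objective gap in the second.

The basic procedure is the proximal point algorithm of Martinet [1] and Rockafellar [2]. For regularization parameters $\lambda_k$, Brézis and Lions [3] bounded its error by $O(1/\sum_{i\le k}\lambda_i^2)$. In convex minimization, Güler [4] obtained $O(1/\sum_{i\le k}\lambda_i)$, and he replaced $O$ by $o$ when the sum diverges and the iterates converge strongly. Dong [5] asked whether the speed of Brézis and Lions can be improved in the same way, and proved that it can. Strong convergence is now known to be unnecessary for these improvements [6, 7].

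Since then, the theory has followed two lines. The first determines the exact worst case at a given iteration. For constant parameters it is of order $1/k^2$, and its precise value is known for smooth convex minimization [8, 9], monotone inclusions [10–12] and proximal minimization [13, 14]. The second line shows that suitable accelerated methods have errors $e_k$ with $\sum_k ke_k<+\infty$ and $e_k=o(1/k^2)$ on each fixed problem [15–19]. The two are compatible because the worst problem changes with $k$.

A user, however, runs a method on one problem. The question behind [4, 5] is therefore the following: *which whole convergence curves can a single problem impose, whatever method is used?*

We answer this question exactly, for solvable problems and prescribed parameters. For monotone inclusions, the squared initial distance needed to keep the error above $\varepsilon_k$ at every step $k$ has the threshold
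$$
\inf\Big\{\sum_{k\ge1}\frac{\lambda_k^2}{w_k}:\ w_k>0,\ \ w_1+\dots+w_k\le\frac1{\varepsilon_k}\ \text{ for all }k\Big\}.
$$
Theorem 3.1 gives this formula and its counterparts for proximal and smooth convex minimization. The threshold is the same for deterministic and randomized methods. Theorem 3.2 describes all inequalities of Brézis–Lions type that any method can satisfy. The exact worst-case bounds above correspond to inequalities with a single term. Theorem 3.3 gives a summability test for nonincreasing curves, which shows how far the little-$o$ phenomenon can go. It also yields a gradient method with
$$
\sum_{k\ge1}(2k+1)\big(f(x^k)-\min f\big)\le4L\|x^0-x^*\|^2
$$
for every convex $f$ with an $L$-Lipschitz gradient and a minimizer $x^*$. No method achieves a constant smaller than $4$.

Lower bounds on a fixed problem were given for particular algorithms by Davis and Yin [6] and by Yang et al. [20], the latter already in dimension one. Related results for linear problems appear in the asymptotic setting of information-based complexity [21, Chap. 10] and in the description of GMRES convergence curves [22]. The subgame perfect method of [23] refines the worst case in another direction: it optimizes the final error given the observed history. We know of no earlier exact characterization of whole curves for our three classes.

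Several ingredients come from earlier work. Our methods and their energy estimates are variants of those in [8, 13, 24] and [10, 19, 25]. Hiding new coordinates from a method goes back to [26], margins against randomization are used in [27], and hard convex functions with orthogonal gradients occur in [9, 14, 28]. What we add is a duality that matches methods and hard problems along an entire infinite curve without losing any constant, together with the complementarity operators that realize it for monotone inclusions.

Section 2 sets up the model and proves four lemmas. Section 3 derives the main theorems and applies them to approximate solutions. Section 4 contains concluding remarks.

## 2 Preliminary Results

We begin with the definitions, and then construct the methods and the hard problems.

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space. As in [5], $|x-U|$ and $|U-x|$ denote the distance between a point $x$ and a set $U$; it is $+\infty$ if $U$ is empty. We fix a starting point $x^0\in H$ and positive parameters $\lambda_1,\lambda_2,\dots$. The solution set $Z$ of every problem is assumed nonempty. Standard facts on monotone operators are taken from [29].

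**Definition 2.1** A *method* makes calls at points $x^1,x^2,\dots$ and reports points $z^1,z^2,\dots$. Each point is an arbitrary measurable function of the earlier answers and of a random seed. We consider three settings.

- **(M)** The problem is $0\in A(x)$, with $A$ maximal monotone. The $k$th call returns $y^k=(I+\lambda_kA)^{-1}(x^k)$. Then $z^k$ is reported, and $e_k:=|A(z^k)-0|^2$.
- **(P)** The problem is to minimize a closed proper convex $f$. The $k$th call returns $y^k=(I+\lambda_k\partial f)^{-1}(x^k)$ and $f(y^k)$. Then $z^k$ is reported, and $e_k:=f(z^k)-\min f$.
- **(G)** The problem is to minimize a convex $f$ with an $L$-Lipschitz gradient, and $\lambda_k:=1/L$. The $k$th call returns $f(x^k)$ and $\nabla f(x^k)$. The point $z^k$ is reported *before* this call, and $e_k:=f(z^k)-\min f$.

The functions in (G) are exactly the Moreau envelopes
$$
f(x)=\min_y\Big\{h(y)+\frac L2\|x-y\|^2\Big\}\tag{1}
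$$
of closed proper convex functions $h$ [29, Theorem 18.15]. Here $f$ and $h$ have the same minimum and minimizers. For $x=x^k$, the minimum in (1) is attained at $y^k:=x^k-\nabla f(x^k)/L$. In (P) we put $h:=f$. In all settings,
$$
v^k:=\lambda_k^{-1}(x^k-y^k)
$$
belongs to $A(y^k)$ or to $\partial h(y^k)$. We use the following constants, and write $\sigma_k:=\ell_1+\dots+\ell_k$ and $\sigma_0:=0$.

| Setting | $\ell_k$ | $\theta$ | $C$ |
|---|---|---|---|
| (M) | $\lambda_k$ | not used | $1$ |
| (P) | $\sqrt{\lambda_k}$ | $1$ | $4$ |
| (G) | $\sqrt{\lambda_k}$ | $1/2$ | $4$ |

**Definition 2.2** A *curve* is a sequence $\varepsilon=\{\varepsilon_k\}_{k\ge1}$ of positive numbers. A radius $R$ *forces* $\varepsilon$ iff, for every method and every $\delta\in\,]0,1[$, there is a problem with $|x^0-Z|\le R$ on which
$$
\mathbb P\big(e_k\ge\varepsilon_k\ \text{ for all }k\ge1\big)\ge1-\delta .
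$$
The *critical radius* $\mathcal R(\varepsilon)\in[0,+\infty]$ is the infimum of such radii.

The problem in this definition depends neither on $k$ nor on the seed. For a deterministic method, the condition simply says that $e_k\ge\varepsilon_k$ for all $k$.

The proximal point algorithm is the method $x^k=y^{k-1}$, $z^k=y^k$, with $y^0=x^0$. The estimates of [3, 5] rest on the inequality
$$
\sum_{k\ge1}\lambda_k^2\|v^k\|^2\le|x^0-Z|^2 .\tag{2}
$$
The next definition will turn out to describe all possible replacements for its weights.

**Definition 2.3** Given numbers $\mu_k\ge0$, put $s_0:=0$ and
$$
s_k:=\big(\sqrt{s_{k-1}}+\lambda_k\big)^2-\mu_k\quad\text{in (M)},\tag{3}
$$
$$
s_k:=s_{k-1}+2\lambda_k+2\sqrt{\lambda_k^2+\lambda_ks_{k-1}-(1-\theta)\lambda_k\mu_k}-\mu_k\quad\text{in (P) and (G)}.\tag{4}
$$
The sequence $\mu=\{\mu_k\}$ is *admissible* iff every $s_k$ is real and nonnegative.

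A finite sequence that passes this test becomes admissible when it is continued by zeros.

**Lemma 2.1**

(i) *A nonnegative sequence $\mu$ is admissible if and only if there are numbers $s_k\ge0$, with $s_0=0$, and $a_k>0$ such that, for all $k\ge1$,*
$$
s_k+\mu_k\le\big(\sqrt{s_{k-1}}+\lambda_k\big)^2\quad\text{in (M)},\tag{5}
$$
$$
s_k+\mu_k\le s_{k-1}+2a_k,\qquad a_k^2\le\lambda_k(s_k+\theta\mu_k)\quad\text{in (P) and (G)}.\tag{6}
$$
*The same equivalence holds for finite sequences.*

(ii) *If $\mu$ is admissible, then the numbers in Definition 2.3 satisfy*
$$
s_k+\sum_{i=1}^k\mu_i\le\sum_{i=1}^k\big(2\ell_i\sqrt{s_{i-1}}+C\ell_i^2\big)\le C\sigma_k^2 .\tag{7}
$$

(iii) *The set $W_N$ of initial segments $(\mu_1,\dots,\mu_N)$ of admissible sequences is compact and convex. With any vector, it contains all smaller nonnegative vectors.*

*Proof* (i) In (M), this holds because the right-hand side of (3) increases with $s_{k-1}$. In (P) and (G), the solution of (4) satisfies (6) with equalities, if $a_k$ is $\lambda_k$ plus the square root in (4). Conversely, (6) implies
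$$
(a_k-\lambda_k)^2\le\lambda_k^2+\lambda_ks_{k-1}-(1-\theta)\lambda_k\mu_k .
$$
By induction, the solution of (4) is then real and is at least the $s_k$ in (6).

(ii) Both recursions give $s_i+\mu_i\le s_{i-1}+2\ell_i\sqrt{s_{i-1}}+C\ell_i^2$. Summation yields the first inequality. The second follows by induction, since $s_{i-1}\le C\sigma_{i-1}^2$ bounds the $i$th summand by $C(\sigma_i^2-\sigma_{i-1}^2)$.

(iii) Conditions (5) and (6) define convex sets, so their projection $W_N$ is convex. It is bounded by (7), and closed because the recursions are continuous. Finally, the right-hand sides and the radicands in (3) and (4) are nondecreasing in $s_{k-1}$ and nonincreasing in $\mu_k$. □

With any solution of (5) or (6) we associate a deterministic method. Put $p^0=y^0=x^0$ and $v^0=0$. In (M), let $t_k:=\sqrt{s_k}$, report $z^k=y^k$, and set
$$
x^k=\frac{\lambda_kp^{k-1}+t_{k-1}y^{k-1}}{\lambda_k+t_{k-1}},\qquad p^k=p^{k-1}-(\lambda_k+t_{k-1})v^k+t_{k-1}v^{k-1}.\tag{8}
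$$
In (P) and (G), set
$$
x^k=\frac{2a_kp^{k-1}+s_{k-1}y^{k-1}}{2a_k+s_{k-1}},\qquad p^k=p^{k-1}-a_kv^k,\tag{9}
$$
and report $z^k=y^k$ in (P) and $z^k=x^k$ in (G).

**Lemma 2.2** *On every problem, these methods satisfy $\sum_k\mu_ke_k\le|x^0-Z|^2$.*

*Proof* After a translation, the point of $Z$ nearest to $x^0$ is the origin.

In (M), fix $k$ and write $t=t_{k-1}$ and $m=t+\lambda_k$. By (8),
$$
q:=p^{k-1}-mv^k=p^k-tv^{k-1}=\lambda_k^{-1}(my^k-ty^{k-1}).
$$
The first two expressions for $q$ give
$$
\|p^{k-1}\|^2-\|p^k\|^2=2\langle q,mv^k-tv^{k-1}\rangle+m^2\|v^k\|^2-t^2\|v^{k-1}\|^2,
$$
and the third gives
$$
\langle q,mv^k-tv^{k-1}\rangle=m\langle y^k,v^k\rangle-t\langle y^{k-1},v^{k-1}\rangle+\frac{tm}{\lambda_k}\langle y^k-y^{k-1},v^k-v^{k-1}\rangle .
$$
The last term vanishes for $k=1$, and is nonnegative for $k>1$ by monotonicity. Also $\langle y^k,v^k\rangle\ge0$, and $t_k^2+\mu_k\le m^2$ by (5). Hence the nonnegative numbers
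$$
\Phi_k:=\|p^k\|^2+2t_k\langle y^k,v^k\rangle+t_k^2\|v^k\|^2
$$
satisfy $\Phi_k+\mu_k\|v^k\|^2\le\Phi_{k-1}$. We sum over $k$ and use $e_k\le\|v^k\|^2$ and $\Phi_0=\|x^0\|^2$.

In (P) and (G), put $g_k:=h(y^k)-\min h$ for $k\ge1$, $g_0:=0$, and $m:=s_{k-1}+2a_k$. Apply the subgradient inequality at $y^k$ to the points $y^{k-1}$ and $0$, with weights $s_{k-1}$ and $2a_k$. This gives
$$
mg_k-s_{k-1}g_{k-1}\le\langle v^k,my^k-s_{k-1}y^{k-1}\rangle=2a_k\langle v^k,p^{k-1}\rangle-m\lambda_k\|v^k\|^2 .
$$
Since $2a_k\langle v^k,p^{k-1}\rangle=\|p^{k-1}\|^2-\|p^k\|^2+a_k^2\|v^k\|^2$, it follows from (6) that
$$
\|p^k\|^2+s_kg_k+\mu_k\big(g_k+(1-\theta)\lambda_k\|v^k\|^2\big)\le\|p^{k-1}\|^2+s_{k-1}g_{k-1}.
$$
The factor multiplying $\mu_k$ equals $e_k$; in (G), this is (1). Summation completes the proof. □

Next we introduce the convex programs that encode the hard problems. For a curve $\varepsilon$, define in (M)
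$$
E(\varepsilon):=\inf\Big\{\sum_{k\ge1}\frac{\lambda_k^2}{w_k}:\ w_k>0,\ \ \sum_{i=1}^kw_i\le\frac1{\varepsilon_k}\ \text{ for all }k\Big\},\tag{10}
$$
and in (P) and (G)
$$
E(\varepsilon):=\inf\Big\{\sum_{k\ge1}\frac{\lambda_kc_k^2}{d_k}:\ d_k>0,\ \ c_k-d_k\ge c_{k+1},\ \ c_k-\theta d_k\ge\varepsilon_k\ \text{ for all }k\Big\}.\tag{11}
$$
In each setting, let
$$
S(\varepsilon):=\sup\Big\{\sum_{k\ge1}\mu_k\varepsilon_k:\ \mu\text{ is admissible}\Big\}.
$$
The Lagrange multipliers of (10) and (11) supply the coefficients of the methods (8) and (9).

**Lemma 2.3** *For every curve, $E(\varepsilon)\le S(\varepsilon)$.*

*Proof* Truncate the programs to $k\le N$, with $c_{N+1}:=0$. The truncated programs are feasible. At feasible points with objective at most $M$, we have, respectively,
$$
\frac{\lambda_k^2}M\le w_k\le\frac1{\varepsilon_k},\qquad\qquad\frac{\lambda_k\varepsilon_k^2}M\le d_k\le c_k\le\frac M{\lambda_k}.\tag{12}
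$$
Thus the minimum $E_N$ is attained. Lagrange multipliers exist because the constraints are linear.

In (M), put $K_k:=w_1+\dots+w_k$, $a_k:=\lambda_k/w_k$ and $a_{N+1}:=0$ at a minimizer. The multipliers are $\nu_k=a_k^2-a_{k+1}^2\ge0$, and $\nu_k=0$ unless $K_k\varepsilon_k=1$. Set $\mu_k:=\nu_kK_k^2$ and $s_k:=a_{k+1}^2K_k^2$. Since $\sqrt{s_{k-1}}+\lambda_k=a_kK_k$, the recursion (3) holds. Moreover,
$$
\sum_{k\le N}\mu_k\varepsilon_k=\sum_{k\le N}\nu_kK_k=\sum_{k\le N}a_k^2w_k=E_N .
$$

In (P) and (G), let $s_k\ge0$ and $\mu_k\ge0$ be the multipliers of the last two constraints in (11). Put $s_0:=0$ and $a_k:=\lambda_kc_k/d_k$. Stationarity in $c_k$ and in $d_k$ reads
$$
2a_k=s_k-s_{k-1}+\mu_k,\qquad a_k^2/\lambda_k=s_k+\theta\mu_k ,
$$
so (6) holds. By complementary slackness,
$$
E_N=\sum_{k\le N}\Big(2a_kc_k-\frac{a_k^2d_k}{\lambda_k}\Big)=\sum_{k\le N}\big(\mu_k(c_k-\theta d_k)+s_k(c_k-d_k-c_{k+1})\big)=\sum_{k\le N}\mu_k\varepsilon_k .
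$$

In all settings, therefore, $E_N\le S(\varepsilon)$. If $S(\varepsilon)$ is finite, the minimizers satisfy (12) with $M=S(\varepsilon)$ for every $N$. A diagonal subsequence converges coordinatewise to a feasible point of the infinite program. By Fatou's lemma, its objective is at most $S(\varepsilon)$. □

The last lemma turns a feasible point into one problem that is hard at all iterations.

**Lemma 2.4** *Every $R>0$ with $R^2>E(\varepsilon)$ forces $\varepsilon$.*

*Proof* Assume $x^0=0$. Fix a method, a number $\delta\in\,]0,1[$, and a feasible point of (10) or (11) with objective less than $R^2$. Let $\eta\in\,]0,1[$ be small.

*Step 1: hiding the coordinates.* In Steps 2 and 3 we specify a square-summable sequence of positive numbers $\alpha_j$. We also specify a rule that answers the $k$th call by a continuous function of $x^k$, using only the first $2k-1$ members of an orthonormal sequence $\{u^j\}$.

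We construct this sequence while running the method against the rule. The vector $u^{2k-1}$ is chosen just before the $k$th answer. The vector $u^{2k}$ is chosen once that answer and $z^k$ are both available.

When $u^j$ is to be chosen, the method has produced finitely many random points. Any orthonormal sequence orthogonal to $u^1,\dots,u^{j-1}$ tends weakly to zero. We can therefore choose a nonrandom $u^j$ from such a sequence so that, with probability at least $1-2^{-j}\delta$, each of these points $q$ satisfies
$$
|\langle q,u^j\rangle|\le\eta2^{-j}\alpha_j .
$$
Let $\Omega$ be the intersection of these events, so that $\mathbb P(\Omega)\ge1-\delta$. Put
$$
r_j:=1+3\eta2^{-j},\qquad x^*:=-\sum_jr_j\alpha_ju^j,\qquad\chi_j(x):=\frac{\langle x-x^*,u^j\rangle}{\alpha_j}=r_j+\frac{\langle x,u^j\rangle}{\alpha_j}.
$$
On $\Omega$, a point $q$ produced before $u^j$ has $1+2\eta2^{-l}\le\chi_l(q)\le1+4\eta2^{-l}$ for all $l\ge j$. Hence
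$$
\chi_j(q)\ge\chi_{j+1}(q)\ge\dots\ge1 .\tag{13}
$$
Also $\|x^*\|^2\le(1+2\eta)^2\sum_j\alpha_j^2$. With the choices below, this is less than $R^2$ for small $\eta$.

It remains to find a problem with $x^*\in Z$ whose true answers agree with the rule on $\Omega$, and for which $e_k\ge\varepsilon_k$ on $\Omega$. By induction, the true run then coincides with the simulated run on $\Omega$.

*Step 2: setting (M).* Define $\rho_j\ge0$ and $\beta_j,\gamma_j,\alpha_j>0$ by
$$
\rho_{2k-1}=\lambda_k,\qquad\rho_{2k}=0,\qquad\beta_{2k-1}^2=(1-\eta)w_k,\qquad\beta_{2k}^2=\eta w_k,
$$
$$
\gamma_{2k-1}=\gamma_{2k}=\eta\min\{1,\lambda_k\},\qquad\alpha_j=(\rho_j+\gamma_j)/\beta_j .
$$
Then
$$
\sum_j\alpha_j^2\le\Big(\frac{(1+\eta)^2}{1-\eta}+\eta\Big)\sum_k\frac{\lambda_k^2}{w_k}.
$$
We write coordinates as subscripts, so that $v_i=\langle v,u^i\rangle$. On finite combinations of the $u^j$, define a linear map into $H$ by
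$$
Bu^j:=\beta_j\sum_{l>j}\alpha_lu^l-\alpha_j\sum_{l<j}\beta_lu^l .
$$
Its matrix is skew-symmetric.

Consider all pairs $(v,\,x^*+Bv+n)$, where $v$ is a finite nonnegative combination of the $u^j$, and $n\in H$ satisfies $\langle n,v\rangle=0$ and $n_l\le0$ for all $l$. These pairs form a monotone set, because
$$
\langle v-v',n-n'\rangle=-\langle v,n'\rangle-\langle v',n\rangle\ge0 .
$$
Let $F$ be a maximal monotone extension of this set. Let $D$ be the bounded linear operator with $Du^j=\gamma_ju^j$ that equals the identity on the orthogonal complement of all the $u^j$. Then $F+D$ is maximal monotone and strictly monotone. Thus
$$
A:=(F+D)^{-1}
$$
is maximal monotone and at most single-valued, and $0\in A(x^*)$.

For $q\in H$, let $v=V_j(q)\in\operatorname{span}\{u^1,\dots,u^j\}$ solve
$$
v_i\ge0,\quad n_i\le0,\quad v_in_i=0\quad(i\le j),\qquad\text{where }n:=q-x^*-(B+D+\rho_jI)v .\tag{14}
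$$
This is a finite linear complementarity problem whose matrix has a positive definite symmetric part. It has a unique solution, which depends continuously on $q$ and involves only $u^1,\dots,u^j$. Our rule is $y^k:=x^k-\lambda_kV_{2k-1}(x^k)$.

Since $\rho_j+\gamma_j=\alpha_j\beta_j$, the vector $n$ in (14) satisfies
$$
\frac{n_l}{\alpha_l}=\chi_l(q)-\sum_{i\le j}\beta_iv_i\qquad\text{for all }l\ge j .
$$
If (13) holds, then $n_j\le0$ implies that $n_l\le0$ for all $l>j$, and that $\sum_{i\le j}\beta_iv_i\ge1$. Consequently,
$$
A(q-\rho_jv)=\{v\},\qquad\|v\|^2\ge\Big(\sum_{i\le j}\beta_i^2\Big)^{-1}.
$$
Taking $q=x^k$ and $j=2k-1$ shows that the rule gives the true answer on $\Omega$. Taking $q=z^k$ and $j=2k$ gives $e_k\ge(w_1+\dots+w_k)^{-1}\ge\varepsilon_k$.

*Step 3: settings (P) and (G).* Put
$$
b_{2k-1}=c_k,\qquad b_{2k}=c_k-d_k,\qquad\alpha_{2k-1}=c_k\sqrt{\lambda_k/d_k},\qquad\alpha_{2k}=\eta2^{-k}.
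$$
The numbers $b_j$ are positive and nonincreasing, and $\sum_j\alpha_j^2\le\sum_k\lambda_kc_k^2/d_k+\eta^2$. Define
$$
h_j:=\max\{0,b_1\chi_1,\dots,b_j\chi_j\},\qquad h:=\sup_jh_j .
$$
The function $h$ is closed, proper and convex, with minimum $h(x^*)=0$. We take $f=h$ in (P), and the envelope (1) in (G). The rule answers the $k$th call as if $h$ were $h_{2k-1}$.

Let $j=2k-1$ and $y=(I+\lambda_k\partial h_j)^{-1}(x^k)$. The vector $(x^k-y)/\lambda_k$ is a convex combination of $0$ and the vectors $b_iu^i/\alpha_i$ with $i\le j$. Since $\lambda_kb_j^2/\alpha_j^2=d_k$, (13) gives, on $\Omega$ and for all $l>j$,
$$
b_j\chi_j(y)\ge c_k\chi_j(x^k)-d_k\ge(c_k-d_k)\chi_j(x^k)\ge b_l\chi_l(x^k)=b_l\chi_l(y).
$$
Thus $h(y)=h_j(y)$. As $h\ge h_j$, the point $y$ is also the proximal point of $h$ at $x^k$. The rule therefore gives the true answer.

Finally, on $\Omega$ we have in (P)
$$
f(z^k)\ge b_{2k}\chi_{2k}(z^k)\ge c_k-d_k\ge\varepsilon_k .
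$$
In (G), the point $z^k$ is produced before $u^j$, and $f$ dominates the envelope of the affine function $b_j\chi_j$. Hence
$$
f(z^k)\ge c_k\chi_j(z^k)-d_k/2\ge c_k-d_k/2\ge\varepsilon_k .\qquad\square
$$

## 3 Main Results

We now determine the critical radius and all attainable weighted estimates. We then derive the summability test, compare it with the test for the proximal point algorithm, and discuss approximate solutions.

**Theorem 3.1** *In each of the settings (M), (P) and (G), every curve satisfies*
$$
\mathcal R(\varepsilon)^2=E(\varepsilon)=S(\varepsilon).\tag{15}
$$
*If $R<\mathcal R(\varepsilon)$, then there are an integer $N$ and a deterministic method of the form (8) or (9) such that, on every problem with $|x^0-Z|\le R$, we have $e_k<\varepsilon_k$ for some $k\le N$. In particular, randomization does not change the critical radius.*

*Proof* Lemmas 2.4 and 2.3 give $\mathcal R(\varepsilon)^2\le E(\varepsilon)\le S(\varepsilon)$. Suppose that $R^2<S(\varepsilon)$. Choose an admissible $\mu$ and an integer $N$ with $\sum_{k\le N}\mu_k\varepsilon_k>R^2$. By Lemma 2.2, the associated method satisfies $\sum_{k\le N}\mu_ke_k\le R^2$ whenever $|x^0-Z|\le R$. Hence $e_k<\varepsilon_k$ for some $k\le N$, and $R$ does not force $\varepsilon$. □

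*Remark 3.1* In (M), the formula often has a closed form. Put $w_k=1/\varepsilon_k-1/\varepsilon_{k-1}$, with $1/\varepsilon_0:=0$. Suppose that $w_k>0$ and that $\lambda_k/w_k$ is nonincreasing. Then the optimality conditions in the proof of Lemma 2.3 hold for every $N$, so
$$
\mathcal R(\varepsilon)^2=\sum_{k\ge1}\frac{\lambda_k^2}{1/\varepsilon_k-1/\varepsilon_{k-1}} .
$$
For example, if $\lambda_k=1$, the curve $\varepsilon_k=1/(k(k+1)(k+2))$ has critical radius $1/\sqrt3$.

*Remark 3.2* Most methods in use keep their points in $x^0$ plus the span of the vectors $v^i$ received so far. For such methods, any fixed orthonormal sequence works in Lemma 2.4. Thus, for $R>\mathcal R(\varepsilon)$, one and the same problem gives $e_k\ge\varepsilon_k$ for all $k$ and for all of these methods.

The next theorem lists all inequalities of the type (2). We use the convention $0\cdot(+\infty)=0$.

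**Theorem 3.2** *In each of the three settings, the following statements about a nonnegative sequence $\mu$ are equivalent.*

(i) *The sequence $\mu$ is admissible.*

(ii) *Some deterministic method satisfies $\sum_k\mu_ke_k\le|x^0-Z|^2$ on every problem.*

(iii) *Some method satisfies $\mathbb E\sum_k\mu_ke_k\le|x^0-Z|^2$ on every problem.*

*Proof* Lemma 2.2 shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that $\mu$ is not admissible. By Lemma 2.1(iii), for some $N$ the vector $(\mu_1,\dots,\mu_N)$ lies outside the closed convex set $W_N-\mathbb R_+^N$. Strict separation gives nonnegative numbers $\varepsilon_1,\dots,\varepsilon_N$ with
$$
\sum_{k\le N}\mu_k\varepsilon_k>\max_{\mu'\in W_N}\sum_{k\le N}\mu_k'\varepsilon_k .
$$
Since $W_N$ is bounded, we may take these numbers positive. For $k>N$, put $\varepsilon_k=\eta2^{-k}/\sigma_k^2$. By (7), this tail contributes at most $C\eta$ to $S(\varepsilon)$. For small $\eta>0$, we can therefore choose $R$ and $\delta$ with
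$$
S(\varepsilon)<R^2<(1-\delta)\sum_{k\le N}\mu_k\varepsilon_k .
$$
By Theorem 3.1, every method has a problem with $|x^0-Z|\le R$ and $\mathbb E\sum_k\mu_ke_k>R^2$. Thus (iii) fails. □

*Remark 3.3* The classical estimates are extreme cases of this theorem. In (M), the weights $\mu_k=\lambda_k^2$ give $s_k=0$ for all $k$, and (8) becomes the proximal point algorithm. Hence no method can raise a weight in the Brézis–Lions inequality (2) without lowering an earlier one.

At the other extreme, let $\mu_N$ be the only nonzero weight. In (M) with $\lambda_k=1$, its largest admissible value is $N^2$, which is the exact bound of [10–12]. In (G), the largest values for $N=1,2,\dots$ are $2/L,\,8/L,\dots$, the constants of [8, 9].

For nonincreasing curves, a single method, independent of the curve, is optimal up to a constant factor.

**Theorem 3.3** *The following statements hold in each of the three settings.*

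(i) *The method (8) or (9) with $s_k=\sigma_k^2/4$ and $a_k=\ell_k\sigma_k/2$ satisfies, on every problem,*
$$
\sum_{k\ge1}(\sigma_k^2-\sigma_{k-1}^2)e_k\le\sum_{k\ge1}\ell_k(2\sigma_k+\ell_k)e_k\le4|x^0-Z|^2 .\tag{16}
$$

(ii) *If $\sigma_k\to+\infty$ and $\ell_k/\sigma_k\to0$, then no method bounds either sum on all problems with a constant smaller than $4$, even in expectation.*

(iii) *Every nonincreasing curve satisfies*
$$
\frac14\sum_{k\ge1}(\sigma_k^2-\sigma_{k-1}^2)\varepsilon_k\le\mathcal R(\varepsilon)^2\le C\sum_{k\ge1}(\sigma_k^2-\sigma_{k-1}^2)\varepsilon_k .\tag{17}
$$
*In particular, it is forced by some finite radius if and only if this series converges.*

*Proof* (i) Put $\mu_k=\ell_k(2\sigma_k+\ell_k)/4$. Then
$$
s_k+\mu_k=\frac{(\sigma_k+\ell_k)^2}4,\qquad s_{k-1}=\frac{(\sigma_k-\ell_k)^2}4 .
$$
In (M), this gives (5). In (P) and (G), it gives the first inequality in (6), and the second holds because $a_k^2=\lambda_ks_k$. Now apply Lemma 2.2 and note that $\sigma_k^2-\sigma_{k-1}^2=\ell_k(2\sigma_k-\ell_k)$.

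(ii) By Theorem 3.2, it suffices to show that $\gamma\le1/4$ whenever the weights $\gamma(\sigma_k^2-\sigma_{k-1}^2)$ are admissible. For these weights, (7) reads
$$
s_k+\gamma\sigma_k^2\le\sum_{i=1}^k\big(2\ell_i\sqrt{s_{i-1}}+C\ell_i^2\big)\le C\sigma_k^2 .
$$
Thus $u:=\limsup_k\sqrt{s_k}/\sigma_k$ is finite. Since $\ell_i/\sigma_i\to0$, the $i$th summand is at most $(u+o(1))(\sigma_i^2-\sigma_{i-1}^2)$. Dividing by $\sigma_k^2$ and passing to the upper limit, we obtain $u^2+\gamma\le u$. Hence $\gamma\le1/4$.

(iii) The lower bound follows from (15) and the weights in (i). By (7), the partial sums of any admissible sequence are at most those of $\{C(\sigma_k^2-\sigma_{k-1}^2)\}$. Since $\varepsilon$ is nonincreasing, summation by parts gives the upper bound. □

For constant parameters, the test takes the same form in all three settings.

**Corollary 3.1** *Let $\lambda_k$ be constant, and let $\varepsilon$ be a nonincreasing curve. If $\sum_kk\varepsilon_k<+\infty$, then some finite radius forces $\varepsilon$. Otherwise, the method of Theorem 3.3(i) satisfies $\liminf_ke_k/\varepsilon_k=0$ on every problem.*

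*Proof* The numbers $\sigma_k^2-\sigma_{k-1}^2$ are proportional to $2k-1$. Apply (17) and (16). □

Thus a nonincreasing curve of order $1/(k^2\log k\,(\log\log k)^2)$ can be forced on every method, whereas one of order $1/(k^2\log k\,\log\log k)$ cannot. In (G), the method of Theorem 3.3(i) is
$$
x^k=\frac{4k\,p^{k-1}+(k-1)^2y^{k-1}}{(k+1)^2},\qquad y^k=x^k-\frac1L\nabla f(x^k),\qquad p^k=p^{k-1}-\frac k{2L}\nabla f(x^k),
$$
and (16) is the sharp inequality stated in Sect. 1.

For comparison, we record the test for the proximal point algorithm itself. It shows that strong convergence allows no general improvement beyond (2). The proof uses a direct sum of rotations, in the spirit of [6].

**Proposition 3.1** *In (M), let $\sum_k\lambda_k^2=+\infty$, and let $\varepsilon$ be a nonincreasing curve. There is a problem on which the proximal point algorithm has $e_k\ge\varepsilon_k$ for all $k$ if and only if $\sum_k\lambda_k^2\varepsilon_k<+\infty$. In that case, the problem can be chosen so that the iterates converge strongly.*

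*Proof* Necessity follows from (2). If the series converges, then $\varepsilon_k\to0$. Put $\Lambda_j:=\sum_{i\le j}\lambda_i^2$, and write $H$ as an orthogonal sum of planes. On the $j$th plane, let $A$ be $\Lambda_j^{-1/2}$ times the rotation by a right angle. After a translation, we may take the component of $x^0$ in this plane to have squared norm $3\Lambda_j(\varepsilon_j-\varepsilon_{j+1})$. These numbers sum to $3\sum_k\lambda_k^2\varepsilon_k$. We obtain
$$
e_k=\sum_{j\ge1}3(\varepsilon_j-\varepsilon_{j+1})\prod_{i\le k}\Big(1+\frac{\lambda_i^2}{\Lambda_j}\Big)^{-1}\ge\sum_{j\ge k}(\varepsilon_j-\varepsilon_{j+1})=\varepsilon_k ,
$$
because the product is at least $\exp(-1)$ for $j\ge k$. For fixed $j$, the product tends to zero as $k\to+\infty$. Hence the iterates converge strongly, by dominated convergence. □

We close this section with the iteration count considered in [5], here in infinite dimension. Following Zaslavski [30], call $z$ a $\tau$-approximation solution if $|A(z)-0|\le\tau$, and take $\lambda_k=1$. Let $n(\tau)$ be the number of steps of the method in Theorem 3.3(i) that precede its first such solution. By (16),
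$$
\int_0^{+\infty}n(\tau)^2\,\tau\,d\tau=\frac12\sum_{k\ge1}(2k-1)\min_{i\le k}e_i\le2|x^0-Z|^2 .
$$

Conversely, let $\bar n$ be any nonincreasing function with nonnegative integer values and $\int_0^{+\infty}\bar n(\tau)^2\tau\,d\tau<+\infty$. Put $\tau_k:=\sup\{\tau>0:\bar n(\tau)\ge k\}$, with $\sup\emptyset:=0$. Then $\sum_k(2k-1)\tau_k^2$ is twice this integral, so Corollary 3.1 applies to $\varepsilon_k=\tau_k^2+2^{-k}$. Every deterministic method therefore has one problem on which it needs more than $\bar n(\tau)$ steps, for all $\tau>0$ simultaneously.

## 4 Conclusions

For solvable monotone inclusions, proximal convex minimization and smooth convex minimization, we have found the exact initial distance beyond which a given convergence curve can be forced on every method. We have also characterized all attainable weighted error estimates. The inequality of Brézis and Lions, the exact worst-case constants, and the summability behind the little-$o$ rates of accelerated methods all arise from the same duality.

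Our hard problems use the infinite dimension of the space, and the regularization parameters are prescribed in advance. We make no claim at the critical radius itself. The exactly optimal methods depend on the curve, while the single method of Theorem 3.3 is optimal for nonincreasing curves up to a constant factor. It remains open how small this factor can be made by a method that adapts to the answers it receives.
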